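\documentclass[amsmath,amssymb,aps,onecolumn]{revtex4}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Homology of the solution space of a random $K$-satisfiability formula at large $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The satisfying partial assignments of a $K$-satisfiability formula are the cells of a cubical complex, and the maximally flexible solutions of Zhao and Zhou are its cells of top dimension. Work on random formulas has mainly counted these cells or studied the connected components. Here we ask in which dimensions the complex has holes. Let $K$ be large, let the number $N$ of variables tend to infinity, and let the clause density satisfy $(1+\epsilon)^K\le\alpha\le 2^K/K^{1+\epsilon}$. We prove that with high probability the lowest and the highest degree of nonzero reduced homology are $N[2(K\alpha)^{-1/K}-1]$ and $N[2\alpha^{-1/K}-1]$, up to factors that tend to one as $K$ grows. Some Betti numbers near each of these degrees are exponentially large, and the highest degree is within $O(N/K)$ of the dimension of the complex. For large $K$ and $\alpha\le c\,2^K/K$, with a small constant $c$, we also prove that with high probability all the solutions are connected by single flips.
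\end{abstract}

\maketitle

\section{Introduction}

A random $K$-satisfiability ($K$-SAT) formula imposes $\alpha N$ clauses of length $K$ on $N$ Boolean variables. Its solutions form a random subset of the hypercube, and the shape of this subset is a central topic in the statistical physics of computation. The cavity method predicts that the solutions split into clusters long before they disappear~\cite{MPZ,KMRSZ}.

For large $K$ much of this picture is now proved. The satisfiability threshold $\alpha_{\rm s}\sim2^K\ln2$ is known exactly~\cite{DSS}, and the solution space is shattered above $(1+o_K(1))2^K\ln K/K$~\cite{ACO}. Wang, Yin, Yu and Zhang recently showed that, up to this density at leading order, almost all solutions are connected by single flips~\cite{WYYZ}. Atypical solutions are harder to control. According to the comparison in Ref.~\cite{WYYZ}, connectivity of the entire solution set was known only below the pure-literal threshold, which is about $2\ln K/K$.

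Zhao and Zhou~\cite{ZZ} studied one family of atypical solutions by giving each variable a third, null state. Their configurations are the implicants of the formula; see Ref.~\cite{BD} for earlier bounds on the lengths of prime implicants. They estimated the maximum fraction $\rho_0^{\rm max}$ of null variables and designed algorithms that come close to it. A configuration with $d$ null variables is a $d$-dimensional cube of solutions, and these cubes are glued along their faces into a complex $X$ of dimension $N\rho_0^{\rm max}$. Schnider and Weber~\cite{SW} studied this complex in the worst case. They showed that $3$-SAT realizes every finite homotopy type, while $2$-SAT has no homology in positive degree. The preprint~\cite{Alasli} asserts a large second Betti number for random $3$-SAT at $\alpha>4.26$, a different regime from ours. We know of no result that locates the homology of $X$ for a random formula.

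In the present work we ask how the flexible solutions fit together: in which dimensions does $X$ have holes? For large $K$ we find a window of degrees just below the top dimension. For example, at $\alpha=2^{aK}$ with $0<a<1$ the complex has dimension about $(2^{1-a}-1)N$. Its reduced homology vanishes except in the top $O(N\ln K/K)$ degrees, and there it is exponentially large. Windows of this kind are known for random clique complexes~\cite{Kahle}, and cubical complexes with independent faces are treated in Ref.~\cite{KPR}. In those works the degree stays fixed, whereas here it is proportional to $N$. In degree zero our result extends connectivity of the entire solution set to $\alpha\le c\,2^K/K$.

We define the complex and state the results in Sec.~\ref{sec:complex}. Section~\ref{sec:vanish} proves that the low-degree homology vanishes, and Sec.~\ref{sec:cycles} constructs the holes. Section~\ref{sec:concl} lists what remains open.

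\section{The complex of flexible solutions}
\label{sec:complex}

The formula $F$ has $M=\lfloor\alpha N\rfloor$ independent clauses, each on $K$ distinct uniformly chosen variables with uniform signs. ``With high probability'' (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. In probability estimates we draw the $K$ literals of a clause independently and count them by position. The probability that no clause then repeats a variable is bounded away from zero, so statements that hold w.h.p.\ carry over to $F$.

A \emph{cell} is a configuration $\underline s\in\{-1,0,+1\}^N$. We identify it with the face of $[-1,1]^N$ on which the null coordinates vary, so its dimension is the number of null variables. The literal $x_i$ is true if $s_i=+1$, and its negation $\overline{x_i}$ is true if $s_i=-1$. Neither literal of a null variable is true. A cell satisfies a clause if it makes one of its literals true. The cells that satisfy all clauses form a cubical complex $X=X(F)$, whose vertices are the ordinary solutions. The partition function of Ref.~\cite{ZZ} is $\sum_{\underline s\in X}e^{\beta\dim\underline s}$.

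For the single clause $(x_1\vee x_2\vee x_3)$ the complex consists of three squares and is a disk. Adding $(\overline{x_1}\vee\overline{x_2}\vee\overline{x_3})$ leaves a hexagon, which has a one-dimensional hole.

For a literal $\ell$ on variable $i$, put $\partial_\ell\underline s=0$ if $s_i\ne0$. Otherwise let $\partial_\ell\underline s$ be the face on which $\ell$ is true, multiplied by the sign of $\ell$ and by $(-1)^{\#\{j<i:\,s_j=0\}}$. These operators anticommute and square to zero, and $\partial=\sum_\ell\partial_\ell$ is the cubical boundary. We write $\tilde H_d$ for reduced integral homology and $b_d$ for the rank of $H_d(X)$.

For a null fraction $\rho$ define
\begin{equation}
q=\frac{1+\rho}{2},\qquad \omega=\omega(\rho)=\alpha q^K .
\end{equation}
A fixed cell of dimension $\rho N$ fails to satisfy about $\omega N$ clauses on average. Throughout, $\epsilon\in(0,1)$ is fixed, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\epsilon$, and $K$ is sufficiently large in terms of $\epsilon$.

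\begin{theorem}\label{thm:vanish}
There is $c>0$ such that, for large $K$, if $0\le\rho\le1-\epsilon$ and
\begin{equation}\label{eq:hyp}
\omega\le\frac{c}{K(1+K\rho)},
\end{equation}
then w.h.p.\ $X$ is nonempty and $\tilde H_d(X)=0$ for all $d\le\rho N$. In particular, for $\alpha\le c\,2^K/K$, w.h.p.\ every two solutions are joined by a path of single flips through solutions.
\end{theorem}

\begin{theorem}\label{thm:holes}
There are $c,C>0$ such that, for large $K$, if $1/K\le\rho\le1-\epsilon$ and $C\ln K/K\le\omega\le c$, then w.h.p.\ there is a degree $d$ with $|d/N-\rho|\le K^{-2}$ and
\begin{equation}
b_d\ \ge\ \exp\bigl\{N\bigl[(1-\sqrt\rho)^2\ln2-C\omega\bigr]\bigr\}\ \ge\ e^{cN}.
\end{equation}
\end{theorem}

Let $d_-$ and $d_+$ be the lowest and the highest degree in which $\tilde H_d(X)\ne0$. Put
\begin{equation}
\rho_-=2(K\alpha)^{-1/K}-1,\qquad \rho_+=2\alpha^{-1/K}-1,
\end{equation}
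so that $\omega(\rho_-)=1/K$ and $\omega(\rho_+)=1$.

\begin{corollary}
There are $c,C>0$ such that, for large $K$ and $(1+\epsilon)^K\le\alpha\le c\,2^K$, w.h.p.
\begin{equation}\label{eq:top}
\rho_+-\frac CK\le\frac{d_+}N\le\rho_0^{\rm max}\le\rho_++\frac2K .
\end{equation}
If also $\alpha\le2^K/K$, then w.h.p.
\begin{equation}\label{eq:bottom}
\rho_--\frac{C\ln(2+K\rho_-)}K\le\frac{d_-}N\le\rho_-+\frac{C\ln\ln K}K .
\end{equation}
\end{corollary}

\begin{proof}
We have $\rho_+\le1-\epsilon$. Increasing $\rho\in[0,1-\epsilon]$ by a small amount $t/K$ multiplies $\omega$ by a factor between $e^{t/3}$ and $e^t$. Apply Theorem~\ref{thm:holes} at the two ends of its range of $\omega$. This gives the lower bound in (\ref{eq:top}) and the upper bound in (\ref{eq:bottom}). Theorem~\ref{thm:vanish} gives the lower bound in (\ref{eq:bottom}) whenever that bound is positive. Finally $\omega(\rho_++2/K)\ge2$, so the expected number of cells of $X$ above that dimension is $O((3e^{-2})^N)$.
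\end{proof}

Thus the homotopy type of $X$ determines $\rho_0^{\rm max}$ up to $O(1/K)$. When $\alpha\le2^K/K^{1+\epsilon}$ we have $K\rho_-\ge\epsilon\ln K$, and so $d_\pm=(1+o_K(1))\rho_\pm N$.

As an illustration take $\alpha=2^K/K^g$ with fixed $g>1$. To leading order the homology begins in degree $(g-1)N\ln K/K$ and ends in degree $gN\ln K/K$. For each fixed $t\in(g-1,g)$ there is a degree $d\sim tN\ln K/K$ with $b_d=2^{(1+o_K(1))N}$. This growth rate is the largest possible, since the cube has only $\binom Nd2^{N-d}$ faces of dimension $d$.

In the proofs $h$ denotes the binary entropy in nats. We repeatedly use that a binomial or Poisson variable of mean at most $v$ is at least $t$ with probability at most $(ev/t)^t$.

\section{Greedy removal of clauses}
\label{sec:vanish}

We follow a nonzero homology group through a sequence of simpler complexes, until it exhibits a subformula that is too unlikely to exist. The basic move adapts Meshulam's deletion and explosion of edges in independence complexes~\cite{Meshulam,ABZ}. We choose the clauses in the order of the greedy set-cover algorithm, and this produces the usual harmonic sum~\cite{Lovasz}.

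Let $G$ be a family of clauses, unit clauses allowed, and let $T$ be a set of literals. Let $C(G,T)$ be the chain complex of $X(G)$ modulo the cells in which some literal of $T$ is true. Denote its homology by $H_D(G,T)$. For $T=\emptyset$ we use the augmented complex. Then $H_D(G,\emptyset)=\tilde H_D(X(G))$, and this is nonzero for $D=-1$ exactly when $X(G)$ is empty.

\begin{lemma}\label{lem:moves}
Suppose $H_D(G,T)\ne0$.
\begin{enumerate}
\item[(a)] For $a\in G$, either $H_D(G-a,T)\ne0$ or $H_{D+1}(G-a,T\cup a)\ne0$.
\item[(b)] For a literal $\ell$, either $H_D(G+\{\ell\},T)\ne0$ or $H_D(G,T\cup\{\ell\})\ne0$.
\item[(c)] If $\bar\ell\in T$ and $\ell\notin T$, then $\ell$ occurs in a clause of $G$.
\item[(d)] If $T\neq\emptyset$, at most $D$ variables have both literals in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
A cell either satisfies a clause $a$ or makes none of its literals true. Hence
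\[
0\to C(G+a,T)\to C(G,T)\to C(G,T\cup a)\to0
\]
is exact, and its long exact sequence gives (a) and (b). If (c) fails, the variable of $\ell$ can be null or make $\ell$ true, independently of the other variables. Then $C(G,T)$ is a tensor product with the acyclic complex $\mathbb Z\xrightarrow{\pm1}\mathbb Z$, so it is acyclic. For (d), these variables are null in every cell of $C(G,T)$.
\end{proof}

We need two facts about the random formula. Call a clause \emph{close} to a set $U$ of variables if at least $(1-\eta)K$ of its positions lie in $U$.

\begin{lemma}\label{lem:cover}
There are $\kappa,\eta>0$, depending only on $\epsilon$, with the following property. If $0\le\rho\le1-\epsilon$ and $\omega\le1$, then w.h.p.\ every nonempty set $U$ of at most $(\rho+2\kappa)N$ variables has a literal that occurs in no clause close to $U$.
\end{lemma}

\begin{proof}
Write $u=|U|=\delta N$, $\lambda=\ln(e/\delta)$ and $Q=\lfloor2qN\rfloor$. Then $\binom Nu\le e^{u\lambda}$, and $\sum_ue^{-tu\lambda}\to0$ for each fixed $t>0$. We first choose $\kappa\le\epsilon/8$ and $\theta\in(0,1)$ so that, for $\delta\le\rho+2\kappa$ and large $N$,
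\begin{equation}\label{eq:theta}
\delta/q\le e^{-2\theta\lambda},\qquad \binom Nu\Big/\binom Q{2u}\le e^{-\theta u\lambda}.
\end{equation}
The first inequality holds for small $\theta$ because $\delta/q\le\min(2\delta,1-\epsilon/4)$. For $\delta\le1/100$ the ratio in the second is at most $(4e\delta)^u\le e^{-u\lambda/4}$. For larger $\delta$ its exponential rate is
\[
\psi(\delta,\rho)=h(\delta)-(1+\rho)\,h\bigl(2\delta/(1+\rho)\bigr),
\]
which decreases in $\rho$. The function $\psi(\delta,\delta)=\delta\ln(4\delta)-(1+\delta)\ln(1+\delta)$ is strictly convex and vanishes at $0$ and $1$. So it is negative and bounded away from zero on $[1/100,1-\epsilon/2]$. The same holds for $\psi(\delta,\delta-2\kappa)$ when $\kappa$ is small, and (\ref{eq:theta}) follows. Now choose $\eta\le1/2$ with $h(\eta)+\eta\le\theta^2/16$.

Since $\alpha\le q^{-K}$, the mean number of clauses close to $U$ is at most
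\[
N\bigl(e^{h(\eta)}\delta^{1-\eta}/q\bigr)^K\le Ne^{-\theta K\lambda}.
\]
The probability that there are $m_0=4u/(\theta K)$ or more is at most $(Ke^{\lambda-\theta K\lambda})^{m_0}\le e^{-2u\lambda}$. So w.h.p.\ every $U$ has fewer than $m_0$ close clauses.

Next we count the sets of $m<m_0$ close clauses that contain all $2u$ literals on $U$. There are at most $(eN/m)^mq^{-Km}$ choices of the clauses, and at most $e^{Kmh(\eta)}$ choices of their positions outside $U$. The other $n\ge(1-\eta)Km$ positions must carry exactly the $2u$ literals on $U$. Embed these literals in a set of $Q$ literals. All $n$ positions fall in this set with probability at most $q^n$, and by symmetry they then carry a prescribed $2u$-subset with probability at most $1/\binom Q{2u}$. Also $q^{n-Km}\le e^{\eta Km}$. Summing over $m$ and over the sets $U$ of size $u$, the expected count is at most
\[
m_0\,(Ke^\lambda)^{m_0}\,e^{Km_0(h(\eta)+\eta)}\,e^{-\theta u\lambda}\le e^{-\theta u\lambda/2}.
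\]
The sum over $u$ tends to zero.
\end{proof}

Choose $c_1\in(0,1)$ with $(ec_1/\kappa)^\kappa\le1/10$, and choose $A>0$ with
\begin{equation}\label{eq:A}
A>\ln(2+A)+11+1/\eta .
\end{equation}
We prove Theorem~\ref{thm:vanish} with $c=c_1e^{-A}/2$. Put
\[
\Lambda=\ln(1+K\rho),\qquad q_*=q\,e^{(A+\Lambda)/(K-1)}.
\]
Then $q_*<1$ for large $K$, and (\ref{eq:hyp}) gives $\alpha Kq_*^{K-1}\le c_1$.

\begin{lemma}\label{lem:count}
Under (\ref{eq:hyp}) the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every set of at most $2q_*N$ literals contains at most $2N/\ln K$ clauses.
\item[(b)] For sets of literals $T'\subseteq T\ne\emptyset$ put
\[
y=(K-1)\ln\frac{|T|}{2q_*N},\qquad \nu=(K-1)\frac{|T\setminus T'|}{|T|}.
\]
Let $L\ge1$ be an integer. If at least $\kappa N$ clauses have exactly one literal outside $T$ and at most $L$ literals in $T\setminus T'$, then $y\ge0$ and $\nu\le L+y+\sqrt{2Ly}$.
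\end{enumerate}
\end{lemma}

\begin{proof}
In (a) the mean number of clauses is at most $N/K$. The failure probability for one set is thus at most $e^{-(2-o_K(1))N}$, and there are at most $4^N$ sets.

In (b) the mean number of clauses is at most $c_1e^yN\Pr(\xi\le L)$, where $\xi$ is binomial with mean $\nu$. Suppose $y\ge0$ and $\nu>L+y+\sqrt{2Ly}$. By Chernoff's bound and $e^x\ge1+x+x^2/2$,
\[
\Pr(\xi\le L)\le e^{-\nu+L+L\ln(\nu/L)}\le e^{-y}.
\]
So whenever the conclusion fails the mean is at most $c_1N$, and $\kappa N$ such clauses exist with probability at most $10^{-N}$. It suffices to consider $L\le K$, which leaves at most $K9^N$ triples $(T',T,L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vanish}]
Assume the conclusions of Lemmas~\ref{lem:cover} and~\ref{lem:count}, and suppose $\tilde H_d(X)\ne0$ for some $-1\le d\le\rho N$. Starting from $(G,T,D)=(F,\emptyset,d)$, we modify the triple while keeping $H_D(G,T)\ne0$. To \emph{test} a clause is to remove it from $G$ by Lemma~\ref{lem:moves}(a). If the second alternative is used, we say that the clause \emph{explodes}: its literals join $T$, and $D$ increases by one.

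\emph{First stage.} Let $U$ denote the set of variables with a literal in $T$. As long as some clause of $G$ is not close to $U$, test such a clause. Each explosion adds more than $\eta K$ variables to $U$, so there are $m_1\le N/(\eta K)$ explosions.

From now on $U$ is the set reached at the end of this stage. It is nonempty, since otherwise $G$ would be empty and the cube has no reduced homology. Every literal on $U$ lies in an exploded clause or, by Lemma~\ref{lem:moves}(c), in a clause of $G$. All these clauses are close to $U$. Lemma~\ref{lem:cover} gives
\begin{equation}\label{eq:U}
|U|>(\rho+2\kappa)N .
\end{equation}

\emph{Second stage.} Apply Lemma~\ref{lem:moves}(b) at most twice to each variable outside $U$. Either both of its literals join $T$, or one literal $\ell$ is imposed as a unit clause. In the latter case we put $\bar\ell$ in $T$, which does not change the complex. Now $T$ contains a literal of every variable, and $D$ is unchanged.

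\emph{Third stage.} The \emph{length} of a clause is its number of literals outside $T$. As long as $G$ has a clause of length at least two, test one of maximum length. Let $n_j$ be the number of explosions at length $j$, and let $m_2=\sum_{j\ge2}n_j$. From now on $T$ is the final set. Exactly $|T|-N$ variables have both literals in $T$, so Lemma~\ref{lem:moves}(d) gives
\begin{equation}\label{eq:size}
|T|\le2qN+m_1+m_2 .
\end{equation}

We first bound $m_2$ crudely. By Lemma~\ref{lem:count}(a), at most $2N/\ln K+1$ explosions start from a set of size at most $2q_*N$. Every later explosion adds at least two literals. With (\ref{eq:size}) this gives $m_2\le2N/\ln K+1+(m_1+m_2)/2$, and hence
\begin{equation}\label{eq:crude}
m_1+m_2\le5N/\ln K\le\kappa N .
\end{equation}
By (\ref{eq:U})--(\ref{eq:crude}), at least $\kappa N$ variables of $U$ have exactly one literal in $T$. By Lemma~\ref{lem:moves}(c) the other literal of each lies in a surviving clause, which has length one. We obtain $\kappa N$ distinct clauses of $F$ that survive to the end and have exactly one literal outside $T$.

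Let $T_L$ be the set of excluded literals at the first moment of the third stage when no clause has length above $L$. Our $\kappa N$ clauses have at most $L$ literals outside $T_L$, so Lemma~\ref{lem:count}(b) applies with $T'=T_L$. It gives $y\ge0$ and a bound on $\nu_L=(K-1)|T\setminus T_L|/|T|$. Since $|T_L|\ge N$, we also have
\[
\nu_L\le(K-1)\ln(|T|/N)\le y+\Gamma,\qquad \Gamma=K\rho+A+\Lambda .
\]
Together these give $\nu_L\le\min(L,\Gamma)+y+\sqrt{2Ly}$.

The greedy order implies $|T\setminus T_L|=\sum_{2\le j\le L}jn_j$. Therefore
\[
\frac{(K-1)m_2}{|T|}=\sum_{L\ge2}\frac{\nu_L}{L(L+1)}
\le\ln(1+\Gamma)+1+\frac y2+3\sqrt y
\le\Lambda+\ln(2+A)+10+\frac{3y}4 .
\]
Here we used $1+\Gamma\le(2+A)(1+K\rho)$ and $3\sqrt y\le9+y/4$. Also $(K-1)m_1/|T|\le1/\eta$.

For a lower bound put $Y=y+A+\Lambda=(K-1)\ln(|T|/2qN)$. By (\ref{eq:size}) and (\ref{eq:crude}) we have $y\le(K-1)/4$, and
\[
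\frac{(K-1)(m_1+m_2)}{|T|}\ge(K-1)\bigl(1-e^{-Y/(K-1)}\bigr)
\ge Y-\frac{y^2+(A+\Lambda)^2}{K-1}\ge\frac{3y}4+A+\Lambda-1 .
\]
The upper and lower bounds contradict (\ref{eq:A}).
\end{proof}

\section{Cycles through flexible solutions}
\label{sec:cycles}

A cycle that passes through a maximal cell cannot be a boundary. This observation also underlies the sphere constructions of Ref.~\cite{Kahle}. We need a version in which the cell is maximal only in a subformula.

\begin{lemma}\label{lem:cycle}
Let $\underline s$ be a cell of dimension $d$ and let $J$ be a set of literals true in $\underline s$. Let $\hat s$ be the cell obtained by making their variables null. Fix a set $U$ of variables. Say that a clause \emph{supports} $\ell$ if all its variables lie in $U$ and $\ell$ is its only literal true in $\underline s$. Assume:
\begin{enumerate}
\item[(i)] every literal on $U$ that is true in $\underline s$ is supported by a clause of $F$;
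\item[(ii)] there are clauses $a_w\in F$ supporting the literals $w\in J$, which together contain both literals of every null variable of $\hat s$;
\item[(iii)] $\hat s$ satisfies all the other clauses of $F$.
\end{enumerate}
If $\mathcal N$ cells satisfy these conditions with the same $U$, $J$ and null variables, and are pairwise different on $U$, then $b_d\ge\mathcal N$.
\end{lemma}

\begin{proof}
Partition the literals of the null variables of $\hat s$ into sets $P_w\subseteq a_w$. Necessarily $w\in P_w$. Put
\[
\partial^{(w)}=\sum_{\ell\in P_w}\partial_\ell,\qquad z=\Bigl(\prod_{w\in J}\partial^{(w)}\Bigr)\hat s,
\]
with the product in any fixed order. Each cell of $z$ is a face of $\hat s$ that satisfies all the $a_w$, so $z$ is a $d$-chain of $X$. The coefficient of $\underline s$ in $z$ is $\pm1$. On faces of $\hat s$ we have $\partial=\sum_w\partial^{(w)}$. The $\partial^{(w)}$ anticommute and square to zero, so $\partial z=0$.

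Forgetting the coordinates outside $U$ maps $X$ to the complex of the clauses that lie inside $U$. By (i), the restriction of $\underline s$ to $U$ is a maximal cell of that complex. Its coefficient in the projected chain therefore vanishes on boundaries and defines a functional on $H_d(X)$. This functional is $\pm1$ on $z$ and zero on the cycles of the other cells. Hence the $\mathcal N$ classes are linearly independent.
\end{proof}

To prove Theorem~\ref{thm:holes} we choose the clauses $a_w$ first, remove a small set of atypical variables, and assign the remaining variables by a weighted second moment. Such pruning is standard~\cite{CP}, and the weighting goes back to Achlioptas and Peres~\cite{AP}. Our weights make the truth values pairwise independent, as in the planted models of Ref.~\cite{FPV}. The main difficulty is that condition (i) allows no exceptions. We meet it by keeping a few clauses in reserve for every literal.

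Put $\phi=(1-\sqrt\rho)^2\ge\epsilon^2/4$, and note that
\begin{equation}\label{eq:phi}
\sqrt\rho=q-\phi/2,\qquad 1-\sqrt\rho+\rho=q+\phi/2,\qquad q^{-K}/K\le\alpha\le q^{-K}.
\end{equation}
Let $F_0,F_1,F_2,F_3$ be independent formulas with Poisson numbers of clauses, of densities $\alpha/4,\alpha/4,\alpha/4,\alpha/2$. Couple them to $F$ so that w.h.p.
\[
F_0\cup F_1\cup F_2\subseteq F\subseteq F_0\cup F_1\cup F_2\cup F_3 .
\]
We take the supporting clauses from the smaller formula and satisfy the larger one.

\medskip
\emph{Step 1: the frame.} Put $r=\lceil\sqrt K\rceil$ and choose $\mu$ with
\[
(1-\mu/K)p^2=\rho,\qquad p=1-\exp\Bigl[-\frac{\mu(K-1-r)}{2(K-\mu)}\Bigr].
\]
By continuity there is a solution with $2K^{-1/2}\le\mu=O(1)$, and then $p=\sqrt\rho+O(1/K)$. Let $W$ be the first $m=\lfloor\mu N/K\rfloor$ variables, identified with their positive literals. Let $V$ be the remaining variables.

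A \emph{frame clause} for $w\in W$ has $w$ in its first position, negations of members of $W$ in the next $r$ positions, and literals on $V$ in the rest. The number of these in $F_0$ is Poisson with mean $\alpha e^{-O(\sqrt K\ln K)}\ge K$. Generate them as the arrivals up to time one of a Poisson process, and let $a_w$ be the first arrival. Call $a_w$ \emph{virtual} if it arrives after time one. The $a_w$ are independent uniform frame clauses, and we call their collection the \emph{frame}. By the memoryless property, the rest of $F_0$ is contained in an independent Poisson formula of density $\alpha/4$. We merge that formula into $F_3$ and put $F'=F_1\cup F_2\cup F_3$.

Let $T_0$ be the set of literals on $V$ that occur in the frame. A variable of $V$ is \emph{open} if neither of its literals is in $T_0$. A literal is \emph{forced} if it is not in $T_0$ but its negation is. By the bounded-differences inequality, w.h.p.\ $|T_0|=(2p+o(1))|V|$, there are $(\rho+o(1))N$ variables with both literals in $T_0$, and $(\phi+O(1/K))N$ variables are open. Estimates for $F'$ below are conditional on such a frame.

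The \emph{tail} of a clause consists of its positions $2,\dots,K$. A clause of $F'$ is \emph{short} if fewer than $\gamma K$ literals of its tail are forced or on open variables. By (\ref{eq:phi}), the remaining literals form a fraction at most $q-\phi/3$ of all literals. We fix $\gamma=\gamma(\epsilon)\le\epsilon^2/16$ so small that the expected number of short clauses is at most
\[
2\alpha Ne^{Kh(2\gamma)}(q-\phi/3)^{K-1-\gamma K}\le e^{-cK}N .
\]

A \emph{reserve clause} of a literal $\ell$ is a clause of $F_1$ with first literal $\ell$, whose tail consists of literals of $T_0$ and at least $\gamma K$ literals on open variables. These two kinds of literal form a fraction at least $q+\phi/3$ of all literals. A uniform tail made of them has $\gamma K$ open positions with probability at least $1/2$. So the numbers of reserve clauses of the literals are independent Poisson variables, with mean at least $\alpha(q+\phi/3)^{K-1}/16\ge e^{cK}$.

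\medskip
\emph{Step 2: pruning.} We grow a set $B$ of \emph{bad} variables and a set $R\subseteq W$ of \emph{dropped} variables. Let $\Delta$ be the union of $B$ and the variables of the clauses $a_w$ with $w\in R$.

Initially $B$ consists of the variables of short clauses, the variables of $a_w$ for each $w\in W$ that appears in a short clause with either sign, and the variables having a literal with fewer than $K^{10}$ reserve clauses. Initially $w\in R$ if $a_w$ is virtual, if $\bar w$ occurs fewer than ten times in the frame, or if $a_w$ contains a variable that occurs more than $K$ times in the frame. The number of occurrences of $\bar w$ is asymptotically Poisson with mean $r$, and that of a variable of $V$ is asymptotically Poisson with mean $O(1)$. By Chebyshev's inequality, w.h.p.\ the initial sizes $|B_0|$ and $|R_0|$ are at most $e^{-K^{1/3}}N$.

Now apply the following rules, one step at a time in a fixed order, until neither applies.
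\begin{enumerate}
\item[(1)] Drop $w$ if $a_w$ contains a bad variable, or if $\bar w$ occurs in no $a_{w'}$ with $w'\notin R$.
\item[(2)] Declare a variable bad if one of its literals has fewer than $2K$ reserve clauses whose tails avoid $\Delta$.
\end{enumerate}
We claim that w.h.p.\ every nonempty set $S$ of $\delta N\le K^{-10}N$ variables has three properties.
\begin{enumerate}
\item[(S1)] If $S\subseteq W$, the clauses $a_w$ with $w\in S$ contain at most $2|S|$ occurrences of negations of members of $S$.
\item[(S2)] Among the literals with at least $K^{10}$ reserve clauses, at most $|S|/K^3$ have half or more of their first $K^{10}$ reserve tails meeting $S$.
\item[(S3)] In each of $F_0$ and $F'$, at most $|S|/2$ clauses have $\gamma K/2$ or more positions in $S$.
\end{enumerate}
For (S1) the mean count is $r|S|^2/m$, and the failure probability is at most $(eK^2\delta)^{2|S|}$. For (S2), a reserve tail meets $S$ with probability at most $4K\delta\le\delta^{1/2}$. So the literals are counted independently, each with probability at most $2^{K^{10}}\delta^{K^{10}/4}\le\delta^{K^9}$. For (S3) the mean count is at most $2\alpha N2^K\delta^{\gamma K/2}\le\delta^7|S|$. In each case the failure probability is at most $\delta^{3|S|/2}$. There are at most $(e/\delta)^{|S|}$ sets of each size, so a union bound proves the claim.

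As long as $|\Delta|\le K^{-10}N$, properties (S1) and (S2) give
\[
|R|\le|R_0|+K|B|+|R|/5,\qquad |B|\le|B_0|+|\Delta|/K^3,\qquad |\Delta|\le|B|+K|R| .
\]
For the first inequality, note that a variable dropped by the second part of rule (1) has ten occurrences of its negation in dropped frame clauses. These inequalities imply $|\Delta|\le3K^2(|B_0|+|R_0|)<K^{-10}N/2$. Each step adds at most $K$ variables to $\Delta$, so w.h.p.\ the process ends with
\begin{equation}\label{eq:Delta}
|\Delta|\le K^{-10}N .
\end{equation}

\medskip
\emph{Step 3: the candidate cells.} Let $U$ be the complement of $B$, let $J=W\setminus R$, and let $T$ be the set of literals in the clauses $a_w$ with $w\in J$. By rule (1), these clauses lie inside $U$, and both $w$ and $\bar w$ belong to $T$ for each $w\in J$. Open variables outside $B$ are called \emph{free}. Their number is $n=(\phi+O(1/K))N$.

A tail position of a clause of $F'$ is \emph{hidden} if its variable is free. A clause $a\in F'$ is \emph{active} if its tail has no forced literal on $U$ and has $j_a\ge3$ hidden positions.

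Let $B'$ consist of $B\cap V$ and the members of $W$ that appear in short clauses. Make a list of the non-virtual $a_w$ with $w\in B'$, and of the non-active clauses of $F'$ whose tails have no forced literal on $U$. Each listed clause has at least $\gamma K/2$ positions in $B'$. Indeed, this holds by construction for the $a_w$ and for short clauses, and any other listed clause has at least $\gamma K-2$ positions in $B\cap V$. By (S3) and Hall's theorem, we can match the listed clauses to distinct variables of $B'$ that they contain.

For each assignment $\sigma\in\{\pm1\}^n$ of the free variables, define a cell $\hat s$ as follows.
\begin{itemize}
\item Variables with both literals in $T$ are null, and free variables follow $\sigma$.
\item Each other variable of $V\setminus B$ has a literal in $T_0$. Choose one, in $T$ if possible, and make it false.
\item Members of $R\setminus B'$ are true.
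\item Variables of $B'$ get non-null values that satisfy their matched clauses.
\end{itemize}
Let $\underline s$ be obtained from $\hat s$ by making the members of $J$ true. Its dimension $d$ does not depend on $\sigma$, and $|d/N-\rho|\le K^{-2}$ by (\ref{eq:Delta}). Condition (ii) of Lemma~\ref{lem:cycle} holds. All forced literals on $U$ are true, so $\hat s$ satisfies every non-active clause of $F'$. It also satisfies every non-virtual $a_w$ with $w\in R$. It remains to find many $\sigma$ that satisfy the active clauses and provide the supports required in (i).

We record that w.h.p.
\begin{equation}\label{eq:active}
\sum_{a\ {\rm active}}2^{-j_a}=O(\omega N).
\end{equation}
To see this, fix a possible set $B$ of size at most $K^{-10}N$. Give a literal the value $0$ if it is forced and outside $B$, the value $1/2$ if it is open and outside $B$, and the value $1$ otherwise. The mean value is $q+O(1/K)$. The sum in (\ref{eq:active}) is at most the sum, over the clauses of $F'$, of the product of the values in the tail. The latter has terms in $[0,1]$ and mean at most $C_0\omega N$ for a constant $C_0\ge1$. It exceeds $3C_0\omega N$ with probability at most $e^{-\omega N}\le e^{-N/K}$. There are at most $e^{K^{-9}N}$ choices of $B$, which proves (\ref{eq:active}).

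\medskip
\emph{Step 4: the weights.} Let $\mathcal G$ be the information consisting of the frame and of $F'$ with its hidden literals masked. Hidden positions never meet $\Delta$. Replacing their literals by other literals on free variables therefore does not change the run of Step 2. Given $\mathcal G$, the hidden literals are thus independent and uniform on the $2n$ literals of the free variables.

Write $\xi_i=+1$ if the literal in hidden position $i$ is false under $\sigma$, and $\xi_i=-1$ if it is true. Put $\xi^I=\prod_{i\in I}\xi_i$. For an active clause with $j$ hidden positions define
\begin{equation}
f_j(\xi)=1-\frac1{k_j}\sum_{|I|\ge3}\xi^I,\qquad k_j=\sum_{i\ge3}\binom ji\ge2^{j-3}.
\end{equation}
This is a probability density relative to the uniform law. It vanishes when all hidden literals are false. It has no Fourier coefficients of degree one or two, and its variance is $1/k_j$. When exactly one hidden literal is true, $f_j=1+\binom{j-1}2/k_j\ge1$.

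Let $2^t$ be the least power of two that is at least $K$. By rule (2), each literal $\ell$ on $U$ has $2^t+1\le2K$ reserve clauses whose tails avoid $\Delta$. Fix such a \emph{block} for each $\ell$, using only $\mathcal G$. Its clauses are active. Their tail literals that are not hidden lie in $T$ and are not true in $\underline s$.

We define a second density $f^{\rm res}$ on the hidden positions of a block. Label its clauses by representatives $(a,b)$ of the points of the projective line over the field $\mathbb F$ with $2^t$ elements. For uniform $(y,z)\in\mathbb F^2$, the elements $ay+bz$ are uniform and pairwise independent, and at least one is zero. Fix distinct nonzero $\mathbb F_2$-linear functionals $e_1,\dots,e_{K-1}$ on $\mathbb F$. In clause $(a,b)$ put $\xi_i=(-1)^{e_i(ay+bz)}$. These signs are uniform and pairwise independent, so their density $f^{\rm res}$ has no Fourier coefficients of degree one or two. Wherever $f^{\rm res}>0$, some clause of the block has all its hidden literals false. That clause supports $\ell$ if $\ell$ is true.

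Now let $\ell$ be a true literal on $V\setminus\Delta$. A \emph{main support} of $\ell$ is a clause of $F_2$ that is not short, has $\ell$ in one tail position, and has non-true literals on $V\setminus\Delta$ in all other positions. Let $E_\sigma$ be the set of literals on $U$ that are true in $\hat s$ and have no main support. This includes all such literals on $\Delta$.

Define the weight $\Psi_\sigma$ to be zero if $|E_\sigma|>K^{-8}N$. Otherwise let it be the product of $f^{\rm res}$ over the blocks of the literals in $E_\sigma$, and of $f_{j_a}$ over all the other active clauses. If $\Psi_\sigma>0$, every active clause is satisfied by a hidden literal or by a first literal in $E_\sigma$. Moreover, each literal on $U$ that is true in $\underline s$ is supported by its frame clause, by a main support, or by a reserve clause. So Lemma~\ref{lem:cycle} gives, w.h.p.,
\begin{equation}\label{eq:betti}
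b_d\ge\#\{\sigma:\Psi_\sigma>0\}.
\end{equation}

\medskip
\emph{Step 5: the moments.} Put $\mathcal Z=2^{-n}\sum_\sigma\Psi_\sigma$. The set $E_\sigma$ does not depend on the hidden literals of $F_1$, so the factors coming from $F_1$ integrate to one. It follows that $\mathbb E[\Psi_\sigma\mid\mathcal G]\le1$.

Condition only on the frame, the short clauses and the masked $F_1$, and assume (\ref{eq:Delta}). The clauses of $F_2$ that are not short still form a Poisson process. The mean of $\Psi_\sigma$ is the probability that $|E_\sigma|\le K^{-8}N$ after the intensity of this process is multiplied by $f_j$ on active clauses. A main support is either not active or has exactly one true hidden literal, so its intensity does not decrease.

The non-true literals on $V\setminus\Delta$ form a fraction $q-O(1/K)$ of all literals. At least a fraction $\phi/3$ of them are on free variables, so at least half of the otherwise admissible clauses are not short. The numbers of main supports of different literals are therefore independent Poisson variables with mean at least
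\[
\frac{\alpha(K-1)}{16}\bigl(q-O(1/K)\bigr)^{K-1}\ge9\ln K ,
\]
provided the constant $C$ in Theorem~\ref{thm:holes} is large. By (\ref{eq:Delta}) and Chernoff's bound, $|E_\sigma|\le K^{-8}N$ with probability $1-o(1)$, uniformly in $\sigma$. Hence $\mathbb E[\mathcal Z\mid\mathcal G]\to1$ in probability.

For the second moment let $x=n^{-1}\sum_i\sigma_i\sigma'_i$. The signs of a hidden literal under $\sigma$ and $\sigma'$ are uniform with correlation $x$. So two weights $f,f'$ on the same positions have mean product $\sum_I\hat f(I)\hat f'(I)x^{|I|}$. An ordinary active clause contributes at most $1+8\cdot2^{-j_a}|x|^3$.

Consider the block of a literal in $E_\sigma\cup E_{\sigma'}$. It has at most $2K^2$ hidden positions. Each of its two weights is $f^{\rm res}$ or a product of densities $f_j$. Their Fourier coefficients have modulus at most one and vanish in degrees one and two. The block therefore contributes at most
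\[
1+\sum_{i\ge3}\frac{(2K^2|x|)^i}{i!}\le e^{8K^6|x|^3}.
\]
There are at most $2K^{-8}N$ such blocks when $\Psi_\sigma\Psi_{\sigma'}\ne0$. Integrate over the hidden literals of $F_1$ first, and then over those of $F_2$ and $F_3$. With (\ref{eq:active}) we obtain, w.h.p.,
\begin{equation}\label{eq:second}
\mathbb E[\Psi_\sigma\Psi_{\sigma'}\mid\mathcal G]\le e^{\vartheta n|x|^3},\qquad
\vartheta n=8\sum_{a\ {\rm active}}2^{-j_a}+16K^{-2}N=O(\omega N).
\end{equation}
If the constant $c$ in Theorem~\ref{thm:holes} is small, then $\vartheta\le1/4$.

For independent uniform $\sigma,\sigma'$, the quantity $n|x|^3$ tends to zero in probability. The bound in (\ref{eq:second}) is at most $e^{nx^2/4}$, which is uniformly integrable because $\mathbb Ee^{nx^2/3}\le\sqrt3$. Thus $\mathbb E[\mathcal Z^2\mid\mathcal G]\le1+o(1)$ w.h.p., and Chebyshev's inequality gives $\sum_\sigma\Psi_\sigma\ge2^{n-1}$ w.h.p.

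Finally, (\ref{eq:second}) at $x=1$ and Markov's inequality give $\sum_\sigma\Psi_\sigma^2\le N2^ne^{\vartheta n}$ w.h.p. By the Cauchy--Schwarz inequality and (\ref{eq:betti}),
\[
b_d\ge\frac{2^ne^{-\vartheta n}}{4N}\ge\exp\bigl\{N[\phi\ln2-O(\omega)]\bigr\},
\]
where we used $\omega\ge1/K$. Since $\phi\ge\epsilon^2/4$, this is at least $e^{cN}$ once $c$ is small enough. Theorem~\ref{thm:holes} is proved. \qed

\section{Conclusion}
\label{sec:concl}

For large $K$ and $(1+\epsilon)^K\le\alpha\le2^K/K^{1+\epsilon}$, we have located both ends of the homology of the solution complex to leading order. The complex is connected and has no holes up to a dimension proportional to $N$. It then has exponentially many, and they persist to within $O(N/K)$ of the dimension of the maximally flexible solutions. The last statement remains true for $\alpha\le c\,2^K$, which includes part of the shattered phase. Some clusters there are far from contractible, in contrast with the random-subcube model of clusters~\cite{MZ}.

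Our arguments give nothing for the values $K=3$ and $K=4$ studied numerically in Ref.~\cite{ZZ}. Theorem~\ref{thm:vanish} concerns homology only, and we have not shown that $X$ is simply connected. Theorem~\ref{thm:holes} specifies the degree only to within $K^{-2}N$. In terms of density, the two theorems leave a gap of order $(1+K\rho)\ln K$ for the onset of homology in degree $\rho N$. We conjecture that the onset is at $\omega=\Theta(1/K)$, the scale at which a first-moment estimate begins to allow maximal cells of that dimension. In degree zero this estimate suggests that the solution set first becomes disconnected at $\alpha\sim2^K\ln2/K$, through the appearance of isolated solutions.

\end{document}
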